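\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Multi-Player Bandits -- the Optimal Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic bandit problem in which $N$ anonymous players share $K>N$ arms, cannot exchange messages, and earn nothing when they collide. Rosenski, Shamir and Szlak showed that, given a lower bound $\epsilon$ on the gap, the regret can be kept bounded forever with probability $1-\delta$. Their bound has order $NK\ln(K/\delta)/\epsilon^2+NK^2\ln(1/\delta)$. We reduce it to $O(K\ln(N/\delta)/\epsilon)$, and prove a lower bound of $\Omega((K-N)\ln(N/\delta)/\epsilon)$ that holds even under central control. For $N\le K/2$, this determines the optimal regret in all four parameters up to a universal constant. Our algorithm also works without any knowledge of the gap, at the price of an iterated logarithm which cannot be avoided in general. Its coordination cost is nearly linear in $K$, whereas earlier algorithms that approach the centralized regret pay terms such as $KN^3$.
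\end{abstract}

\section{Introduction}

In a multi-player bandit problem, several players repeatedly choose among the same arms, and an arm pays only when exactly one player chooses it. The usual example is a group of radios looking for good channels without a base station. The players must learn which arms are best and also spread out over them, although they have no identifiers and do not know how many they are.

Rosenski, Shamir and Szlak \cite[Theorem 1]{RSS} proved that their Musical Chairs (MC) algorithm does this with constant regret: with probability $1-\delta$, the regret is bounded independently of the horizon. We ask how small this constant can be. The answer does not follow from asymptotic results, because these treat the cost of organizing the players as a lower-order term. Here that cost is part of the quantity to be optimized.

Our results, all in the static setting of \cite{RSS}, are as follows.
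\begin{itemize}
\item We give an algorithm, Parallel Musical Chairs (PMC), whose total regret is $O(K\ln(N/\delta)/\epsilon)$ with probability $1-\delta$, given a lower bound $\epsilon$ on the gap. This improves on MC by a factor of order at least $N/\epsilon$.
\item We prove a matching lower bound for $N\le K/2$. It applies to centralized algorithms, so in this range decentralization costs only a universal constant factor. For larger $N$, the bounds match when the gap is small, and match up to logarithmic factors otherwise.
\item With no knowledge of the gap, PMC has an instance-dependent constant regret containing an extra $\ln\ln$ term. We show that such a term is necessary.
\item For a finite horizon, the expected regret of PMC is of the centralized order plus $O(K\ln^2K)$.
\end{itemize}
PMC uses the same feedback as MC. Unlike MC, it relies on the common numbering of the arms and creates collisions on purpose to pass information, as in \cite{BP19}.

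Section~\ref{sec:setting} defines the problem. Section~\ref{sec:alg} presents the algorithm, its analysis and the lower bounds. Section~\ref{sec:comp} compares the guarantees with earlier ones, and Section~\ref{sec:disc} lists what remains open. The proofs are in Appendix~\ref{app}.

\subsection*{Related Work}

The area is surveyed in \cite{BP24}. After \cite{RSS}, Hanawal and Darak \cite{HD} gave a different way of settling the players, and Lugosi and Mehrabian \cite{LM} obtained logarithmic expected regret without knowing the gap.

Two algorithms are closest to ours. SIC-MMAB, by Boursier and Perchet \cite{BP19}, encodes bits as collisions (see also \cite{Tib}). It matches the centralized lower bound of \cite{AVW} up to a constant factor and additive terms. DPE \cite{PW,Wang} attains the exact asymptotic constant of that bound. Both coordinate the players through sequential protocols, during which waiting players accumulate regret. Section~\ref{sec:comp} gives their bounds. Recent work on changing populations \cite{Fan} and adversarial rewards \cite{Gan} concerns models in which the regret bounds grow like $\sqrt T$. For a single player, a horizon-free high-probability bound appears in \cite{APS}, and a related objective is studied in \cite{YTJ}.

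Several of our ingredients are known. The statistical part combines accepting and rejecting arms \cite{BWV} with median elimination \cite{EMM,KS}, in phases as in \cite{KKS}. Sending only a few bits per arm and phase is an idea of \cite{Shi}. An initialization that detects its own success appears in \cite{PW}, and pipelined addition on a tree is classical \cite{Lei}. Our first lower bound averages over relabellings of the arms, as is done for top-$k$ identification in \cite{CLQ,SJR}. The second adapts an argument of Farrell \cite{Far}. The main new component is a parallel coordination scheme. It ranks and counts the players in $O(\ln K)$ expected rounds, and it redistributes the arms among them at regret $O(K\ln 2N)$ per phase.

\section{Setting}\label{sec:setting}

There are $K$ arms, numbered by $[K]=\{1,\dots,K\}$, and $N$ players, where $1\le N<K$. The rewards of arm $k$ are i.i.d.\ in $[0,1]$ with mean $\mu_k$, independently of the other arms. All players start in round $1$ and run the same algorithm with private randomness. They know $K$ but not $N$. In every round each player pulls an arm and learns whether she collided. If she did not, she receives and observes the arm's reward.

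Let $G$ be the set of the $N$ best arms. We call these arms \emph{good} and the others \emph{bad}. Put $\mu^*=\min_{k\in G}\mu_k$, and $\Delta_k=\mu^*-\mu_k$ for $k\notin G$. We assume that the gap $\Delta=\min_{k\notin G}\Delta_k$ is positive. Other ties are allowed. If $O_t$ is the set of arms pulled by exactly one player in round $t$, the regret is
\[
R_T=\sum_{t=1}^T\Big(\sum_{k\in G}\mu_k-\sum_{k\in O_t}\mu_k\Big).
\]
Each summand lies in $[0,N]$, so a bound on $R_\infty=\lim_T R_T$ holds for all horizons at once. Throughout, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide only universal constants.

\section{Algorithms and Analysis}\label{sec:alg}

\subsection{The Parallel Musical Chairs (PMC) Algorithm}

PMC has two parameters, $\delta\in(0,1/2]$ and an integer $p_0\ge0$. It begins with an initialization in which the players learn $N$ and receive the ranks $1,\dots,N$. It then runs phases $p=0,1,2,\dots$, using
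\[
\gamma_p=2^{-p},\quad \alpha_p=\frac{\gamma_p}{32},\quad
\beta_p=\frac{\delta}{100N^2(1+|p-p_0|)^2},\quad
L_p=\ln\frac1{\beta_p},\quad n_p=\Big\lceil \frac{L_p}{\alpha_p^{2}}\Big\rceil .
\]
We drop the subscript within a phase.

The \emph{state} at the start of a phase consists of an estimate $\theta$ of $\mu^*$, a set $S$ of $N$ \emph{seats}, a nonempty set $M\subseteq S$ of seats still in doubt, and a set $B\subseteq[K]\setminus S$ of arms that may yet replace a seat. Arms in $S\cup B$ are \emph{active}. Initially $\theta=0$, $S=M=[N]$ and $B=[K]\setminus[N]$. No player needs to know the whole state. We describe here the joint behavior, and give its implementation in the proofs of Lemmas~\ref{lem:init} and~\ref{lem:comm}.

\paragraph{Subroutine Halve$(Q)$.} Set $Q_1=Q$. In stage $r=1,2,\dots$, pull each arm of $Q_r$ exactly $r^5n$ times, and estimate its mean from these pulls alone. If $|Q_r|\le4N$, stop and return $Q_r$ as the \emph{shortlist}. Otherwise take the $\lfloor|Q_r|/2\rfloor$ arms with the highest estimates, and let $Q_{r+1}$ consist of those among them whose estimate is at least $\theta-2\gamma$.

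The subroutine makes at most $An|Q|$ pulls, where $A=\sum_{r\ge1}r^52^{1-r}=2164$. Ties are always broken by arm index.

\paragraph{One phase of PMC.}
\begin{enumerate}
\item Give each player a different seat in $S$, with players $1,\dots,|M|$ on $M$. If $B=\emptyset$, everybody stays on her seat forever.
\item Let $b=|B|$ and $h=\min\{|M|,b\}$. Divide $B$ among players $1,\dots,h$, the \emph{explorers}, in shares of size at most $4b/h$.
\item Each player estimates her seat from $n$ pulls. During the next $\lceil4Anb/h\rceil$ rounds, each explorer runs Halve on her share and then returns to her seat. The other players remain seated.
\item Give each active arm $k$ a \emph{score} $x_k$: its last estimate, clipped to $[\theta-2\gamma,\theta+2\gamma]$ and rounded down to $\theta+\alpha\mathbb Z$. There are $129$ possible scores. Let $U$ be the union of $S$ and the shortlists.
\item Form the next state. The set $S'$ consists of the $N$ arms of $U$ with the highest scores, and
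\[
\theta'=\min_{k\in S'}x_k,\quad
M'=\{k\in S':x_k\le\theta'+8\alpha\},\quad
B'=\{k\in(S\cup B)\setminus S':x_k\ge\theta'-4\alpha\}.
\]
\end{enumerate}
The shortlists let us choose reliable seats without a union bound over all $K$ arms. This is why the bounds contain $\ln(N/\delta)$ in place of $\ln(K/\delta)$.

\subsection{Analysis of the PMC Algorithm}

\begin{theorem}\label{thm:main}
Let $1\le N<K$ and $\delta\in(0,1/2]$, and put
\[
\Gamma=N\ln(1/\delta)+K\ln(2N)\,\ln\min\{K,2/\Delta\}.
\]
\begin{enumerate}
\item[(a)] If $0<\epsilon\le\Delta$ and $p_0=\lfloor\log_2(1/\epsilon)\rfloor$, then with probability at least $1-\delta$, PMC satisfies
\[
R_\infty=O\Big(\frac{(K-N)\ln(N/\delta)}{\epsilon}+\Gamma\Big)
=O\Big(\frac{K\ln(N/\delta)}{\epsilon}\Big).
\]
\item[(b)] If $p_0=0$, which requires no knowledge of the gap, then with probability at least $1-\delta$,
\[
R_\infty=O\Big(\sum_{k\notin G}\frac{\ln(N/\delta)+\ln\ln(3/\Delta_k)}{\Delta_k}+\Gamma\Big).
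\]
\end{enumerate}
\end{theorem}

The theorem rests on four lemmas. The first shows that the players can be ranked in logarithmic time, even when $N=K-1$.

\begin{lemma}\label{lem:init}
There is an initialization that ends in the same round for all players, and always ends with each player knowing $N$ and holding a distinct rank in $[N]$. Its duration has mean $O(\ln K)$, and is $O(\ln(K/\delta))$ with probability at least $1-\delta/3$.
\end{lemma}

The remaining lemmas use the following invariant.

\begin{defn}
The state at the start of a phase is \emph{valid} if
\begin{itemize}
\item[(V1)] $|\theta-\mu^*|\le\gamma$;
\item[(V2)] $S\setminus M\subseteq G\subseteq S\cup B$;
\item[(V3)] $|\mu_k-\mu^*|\le\gamma$ for every $k\in M\cup(G\setminus S)$.
\end{itemize}
\end{defn}

The initial state is valid. In a valid state, $S\setminus G\subseteq M$ and $G\setminus S\subseteq B$, and these two sets have the same size. Hence a round in which everybody is seated has regret
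\begin{equation}\label{eq:rho}
\rho:=\sum_{k\in G}\mu_k-\sum_{k\in S}\mu_k\le2\gamma h .
\end{equation}
This inequality makes coordination cheap. Handing the arms to $h$ explorers takes about $K/h$ rounds, and waiting costs $O(h)$ per round.

\begin{lemma}\label{lem:comm}
Steps 1, 2, 4 and 5 can be carried out without error through collisions. In a phase that starts from a valid state, the rounds used for this have total regret $O(K\ln2N)$.
\end{lemma}

For a bad arm $k$, let $p_k=\lfloor\log_2(1/\Delta_k)\rfloor$. Put
\[
p^*=\max_{k\notin G}p_k,\qquad \Lambda=\sum_{k\notin G}2^{p_k}L_{p_k}.
\]

\begin{lemma}\label{lem:valid}
There is an event $\mathcal E$ of probability at least $1-\delta/3$ on which every phase starts from a valid state and at most $p^*+5$ phases are started. On $\mathcal E$, the players end up seated on $G$.
\end{lemma}

It remains to bound the cost of sampling.

\begin{lemma}\label{lem:sample}
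On $\mathcal E$, outside an event of probability at most $\delta/3$, the total regret of step 3 over all phases is $O(\Lambda)$.
\end{lemma}

Adding these contributions gives Theorem~\ref{thm:main}. The same lemmas bound the expected regret.

\begin{corollary}\label{cor}
For a given horizon $T$, PMC with $p_0=0$ and $\delta=1/(2NT)$ satisfies
\[
\mathbb E R_T=O\Big(\sum_{k\notin G}\min\Big\{\frac{\ln(2NT)}{\Delta_k},\sqrt{T\ln(2NT)}\Big\}+K\ln(2N)\ln K\Big).
\]
\end{corollary}

\subsection{Lower Bounds}

The next theorem allows a central controller who knows $N$, chooses all pulls and sees all feedback. It assumes only that the regret is finite with probability $1-\delta$.

\begin{theorem}\label{thm:lower}
Let $1\le N<K$ and $0<\delta\le1/16$.
\begin{enumerate}
\item[(a)] Let $0<\epsilon\le1/4$. Suppose an algorithm has $\Pr(R_\infty<\infty)\ge1-\delta$ on every Bernoulli instance with $\Delta\ge\epsilon$. Then on some such instance,
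\[
\Pr\Big(R_\infty>\frac{K-N}{88\,\epsilon}\ln\frac{N}{8\delta}\Big)>\frac12 .
\]
\item[(b)] Suppose an algorithm has $\Pr(R_\infty<\infty)\ge1-\delta$ on every Bernoulli instance with $\Delta>0$. Consider the instance with $N-1$ means equal to $1$, one equal to $1/2$, one equal to $1/2-\Delta$, and the rest equal to $0$. There are arbitrarily small $\Delta$ for which
\[
\Pr\Big(R_\infty>\frac{\ln\ln(1/\Delta)}{8\Delta}\Big)>\frac12 .
\]
\end{enumerate}
\end{theorem}

Note that $\ln(N/(8\delta))\ge\frac14\ln(N/\delta)$ in this range. Therefore, for $\epsilon\le1/4$ and $\delta\le1/16$, the smallest regret that can be guaranteed with probability $1-\delta$ on all instances with $\Delta\ge\epsilon$ is
\[
\Theta\Big(\frac{(K-N)\ln(N/\delta)}{\epsilon}\Big)
\qquad\text{whenever}\quad N\le\frac K2\quad\text{or}\quad \epsilon\ln\frac2\epsilon\le\frac{K-N}{K}.
\]
Indeed, either condition makes $\Gamma$ at most of this order. Part (b) matches Theorem~\ref{thm:main}(b) on its instances as $\Delta\to0$.

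When $N>K/2$, anonymous players also pay $\Omega(N)$ for coordination. In round $1$ they draw their arms independently from one distribution. The arms of probability at least $1/(2K)$ carry at least half of the mass, and $N-1\ge K/4$. So each player collides with probability at least $(1-e^{-1/8})/2>1/20$. Hence, with probability above $1/40$, at least $N/40$ players collide, which costs at least $\mu^*N/40$. It follows that for $\delta\le1/40$ and $\epsilon\le1/4$, Theorem~\ref{thm:main}(a) is within a factor $O(\ln(1/\delta)+\ln^2K)$ of optimal for every $N<K$.

\section{Comparison to the MC, SIC-MMAB and DPE Algorithms}\label{sec:comp}

\paragraph{MC.} Theorem 1 of \cite{RSS} bounds the expected regret, conditioned on an event of probability $1-\delta$, by a quantity of order
\[
\frac{NK\ln(K/\delta)}{\epsilon^2}+NK^2\ln\frac1\delta .
\]
Theorem~\ref{thm:main}(a) bounds the regret itself on such an event. For $N=K/2$ and constant $\delta$, the bound falls from $K^2\ln K/\epsilon^2+K^3$ to $K\ln K/\epsilon$.

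\paragraph{SIC-MMAB.} Theorem 1 of \cite{BP19} bounds the expected regret by a constant times
\[
\sum_{k\notin G}\min\Big\{\frac{\ln T}{\Delta_k},\sqrt{T\ln T}\Big\}+KN\ln T+KN^3\ln^2\min\Big\{\frac{\ln T}{\Delta^2},T\Big\}.
\]
Its authors point out that the last term can dominate in large networks, and they call for work on the dependence on the number of players. For $T\ge2N$, Corollary~\ref{cor} has the same first term and replaces the other two by $K\ln(2N)\ln K$.

\paragraph{DPE.} For a fixed Bernoulli instance and $T\to\infty$, DPE has the optimal coefficient of $\ln T$, which we do not claim for PMC. However, its finite-time analysis in \cite{PW} has an additive term of order $K^3N^2(K+d^{-2})$, where $d\le\Delta$ is the smallest difference between any two means. Our bounds contain no inverse-square term and do not depend on how close two good arms or two bad arms are to each other.

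\section{Discussion}\label{sec:disc}

We have determined the optimal constant regret of the static problem, up to a universal factor, whenever at most half of the arms are needed or the gap is small. If $N$ is close to $K$ and the gap is large, logarithmic factors still separate our bounds. We also have not determined whether the $\ln\ln$ term must be paid for every bad arm, since Theorem~\ref{thm:lower}(b) shows this for only one.

Our contribution is theoretical: the numerical constants are large, and we report no experiments. PMC also depends on a common starting round and exact collision feedback, so our results do not cover the dynamic setting of \cite{RSS}.

\appendix
\section{Proofs}\label{app}

We begin with a tool used in both coordination lemmas. A \emph{slot} on a set of channels is an operation in which each player visits at most one channel and learns whether another player visited it too. A player cannot send and listen in the same slot, so simultaneous transmissions need a schedule. Greedy edge coloring provides one.

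\begin{lemma}\label{lem:links}
Suppose the players have distinct $g$-bit names. Each channel has at most one writer and at most one reader. Each player writes on at most one channel, reads on at most one, and knows these channels. Then, after $6g$ slots of preparation, every reader knows whether her channel has a writer. From then on, three slots suffice for all writers to send one bit to their readers.
\end{lemma}

\begin{proof}
A player who is both ends of a channel handles it internally. The other channels are colored as follows. Use one slot for each color $c\in\{1,2,3\}$, position $i\in[g]$ and value $v\in\{0,1\}$. In this slot, players whose $i$th bit is $v$ act as writers and the rest act as readers. A player visits the channel of her current role if it is uncolored and her other channel does not have color $c$. On a collision, both ends give the channel color $c$.

A player visits only one channel per slot, so her two channels never receive the same color. Suppose a channel with two distinct ends stays uncolored. For each $c$, some slot with color $c$ puts both ends in the right roles. So one end must have color $c$ on her other channel. This is impossible for three colors, as there are at most two such channels. Thus exactly the channels with two distinct ends are colored.

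To transmit, use one slot per color. The readers of that color visit their channels, and the writers visit if their bit is $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}

Let $H=\lceil\log_2 2K\rceil$. The channels are the nodes of a complete binary tree with $2^H$ leaves, which have height $0$. There are fewer than $8K\le16(K-1)$ nodes, so we can divide them into $16$ groups of size at most $K-1$. One slot is simulated by $16$ rounds. In the $i$th of them, the channels of group $i$ are identified with distinct arms in $[K-1]$, and every player not visiting that group pulls arm $K$.

The initialization repeats the following attempt until it succeeds. Each part has a fixed length $O(H)$ that depends only on $K$.

\paragraph{Taking leaves.} The players run the musical chairs rule of \cite{RSS} on the leaves for $2H$ slots. A player without a leaf visits a uniformly random one and takes it if she is alone there. A player with a leaf keeps visiting it. Each try fails with conditional probability at most $(N-1)/2^H\le1/2$. So the probability that somebody remains without a leaf is at most $N4^{-H}\le1/K$. Such players visit no further channel until the final check.

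\paragraph{Building a tree.} Call a node \emph{occupied} if its subtree contains a taken leaf, and a \emph{fork} if both of its children are occupied. The taken leaves and the forks are the \emph{units}. They form a binary tree in which the parent of a unit is the nearest fork above it. Each taken leaf is operated by its owner.

We assign operators to the forks level by level. Every occupied node $v$ has a \emph{head}, who operates the highest unit in the subtree of $v$. It also has a \emph{spare}, who owns a leaf in that subtree and operates no fork so far. At a leaf, the owner has both roles.

To go up one level, the spares visit the parents of their nodes in one slot, and the heads do the same in another. They collide exactly when the parent $u$ is a fork. If it is not, both roles pass to $u$. If it is, the left spare becomes the operator and head of $u$, and the right spare becomes the spare of $u$. In this case each child $v$ of $u$ becomes the channel of the \emph{link} between $u$ and the highest unit in the subtree of $v$. Both ends of the link know $v$. At the end, each player operates at most one leaf and one fork, and the head of the root operates the top unit.

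Divide the transmissions along links into eight families, according to their direction, whether $v$ is a left or right child, and whether the lower unit is a leaf or a fork. The upper end does not know the last attribute, and takes part for both of its values. Each family satisfies Lemma~\ref{lem:links}, with the leaves as $H$-bit names. After $O(H)$ slots of preparation, one bit can therefore cross every link in both directions in $24$ slots. We call this a \emph{tick}.

\paragraph{Prefix sums.} Suppose each leaf owner holds a nonnegative integer, and the total is at most $K$. We show that in $O(H)$ ticks every owner can learn the total and the sum of the inputs to her left. Numbers are sent as $H$ bits, least significant first, so bit $j$ of a sum depends only on bits $1,\dots,j$ of the summands.

In an upward pass, a link whose channel has height $i$ carries, in tick $i+j$, bit $j$ of the sum of the inputs below it. In a subsequent downward pass it carries, in tick $H-i+j$, bit $j$ of the sum of the inputs to the left of its subtree. For the downward pass, a fork forwards the number it receives ($0$ for the top unit) to its left child. It sends that number plus the sum of its left subtree to its right child. Channel heights increase strictly towards the root, so in both passes every bit arrives before it is needed. The downward schedule also lets the top unit broadcast any $H$-bit string, in particular the total.

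\paragraph{Checking.} The operator of the top unit and all players without a leaf visit the root channel. The operator then broadcasts whether she collided. Players without a leaf already know that the attempt failed, so everybody learns the outcome. After a success, a prefix sum with all inputs equal to $1$ gives $N$ and the ranks, in the order of the leaves. The tree is kept for later prefix sums.

Each attempt takes $O(\ln K)$ rounds and fails independently with probability at most $1/K$. The number of attempts has mean at most $2$, and exceeds $\lceil\ln(3/\delta)/\ln K\rceil$ with probability at most $\delta/3$. \qed

\subsection{Proof of Lemma~\ref{lem:comm}}

Split $[K]$ into $N$ consecutive blocks of at most $\lceil K/N\rceil$ arms, and call player $i$ the \emph{keeper} of block $i$. The state is stored as follows: everybody knows $\theta$, and each keeper knows which of her arms lie in $S$, $M$ and $B$. This holds initially. Until new seats are delivered, a player's seat is her previous one, or initially the arm equal to her rank. All durations below depend only on quantities known to every player.

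\paragraph{Transfers.} Let $2\le D\le K$. A \emph{sweep} of width $D$ has $D$ rounds. In its round $t$, the arms congruent to $t$ modulo $D$ are \emph{open}. Each player either visits an open arm or rests. A resting player pulls her seat if it is not open, and otherwise pulls the smallest arm that is not open. Thus round $t$ is a slot whose channels are the open arms.

In a \emph{transfer} of width $D$, each arm has at most one writer and one reader. The arms on which a player writes lie among $D$ consecutive arms, and the same holds for the arms she reads. Each residue class then satisfies Lemma~\ref{lem:links}, with the ranks as names. So $\ell$ bits can be sent through every arm in $O(\ell+\ln2N)$ sweeps.

A sweep contains at most $2K$ visits and at most $N$ pulls by displaced resting players. Each of these pulls spoils the reward of at most two seats. If $\rho$ is the per-round regret of the current seats, the regret of a sweep is therefore at most
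\begin{equation}\label{eq:sweep}
\min\{ND,\ D\rho+6K\}.
\end{equation}

We use two kinds of transfer. A \emph{narrow} transfer has $\ell=O(\ln K)$ and width
\[
D_0=\max\{2,\min\{N,\lceil K/N\rceil\}\}.
\]
By \eqref{eq:sweep} its regret is $O(\min\{N^2,K\}\ln K)$. This is $O(K\ln2N)$: if $K\le N^3$ then $\ln K\le3\ln N$, and otherwise $N^2\ln K\le K^{2/3}\ln K=O(K)$. A prefix sum has regret $O(N\ln K)$, so it obeys the same bound.

A \emph{wide} transfer has $\ell=O(1)$ and width $D_1=\min\{K,\lceil4K/h\rceil\}\ge\lceil K/N\rceil$. It is used only after step 1. In a valid state, \eqref{eq:rho} gives $D_1\rho\le10K$. By \eqref{eq:sweep}, its regret is also $O(K\ln2N)$.

It now suffices to implement a phase with $O(1)$ prefix sums and transfers.

\paragraph{Step 1.} Three prefix sums give $|M|$ and $b$ to everybody. They also tell each keeper how many arms of $M$, $S\setminus M$ and $B$ precede her block. The keeper of the $j$th arm of $M$ writes its index on arm $j$, which player $j$ reads. A keeper uses at most $D_0$ consecutive values of $j$, so this is a narrow transfer. A second narrow transfer sends the $j$th arm of $S\setminus M$ to player $|M|+j$.

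\paragraph{Step 2.} We divide $[K]$ into intervals that are short and also contain few arms of $B$. Define
\[
W_k=bk+K\,|B\cap[k]|\quad(0\le k\le K),\qquad
c_j=\min\{k:W_k\ge2bKj/h\}\quad(0\le j\le h).
\]
The increments of $W$ are positive and at most $2K\le2bK/h$, and $W_K=2bK$. Hence $0=c_0<c_1<\dots<c_h=K$ and $W_{c_j}-W_{c_{j-1}}\le4bK/h$. The interval $I_j=\{c_{j-1}+1,\dots,c_j\}$ therefore satisfies
\[
|I_j|\le4K/h,\qquad |I_j\cap B|\le4b/h .
\]
The share of explorer $j$ is $I_j\cap B$.

The keeper of arm $k$ knows $W_{k-1}$ and $W_k$, so she knows whether $k=c_j$, and for which $j$. Her block contains at most $D_0$ of these points, with consecutive indices. Two narrow transfers deliver $c_j$ to player $j$ and, if $j<h$, to player $j+1$. Next, each keeper writes on each of her arms whether it lies in $B$, and explorer $j$ reads all arms of $I_j$. This is a wide transfer, after which every explorer knows her share.

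\paragraph{Steps 4 and 5.} In one wide transfer, each player writes the score of her seat on that seat. In another, each explorer writes on each arm of her share its score and whether it is shortlisted. In both, the keepers read their blocks, and scores are sent as integers in $\{0,\dots,128\}$.

For each of the $129$ values, one prefix sum then counts the arms of $U$ with that score. The totals determine $\theta'$, and the partial sums let the keepers break ties by index. Each keeper now knows which of her arms lie in $S'$, $M'$ and $B'$. \qed

\subsection{Proof of Lemma~\ref{lem:valid}}

Step 3 has no collisions, since the shares are disjoint from each other and from $S$. Call an estimate from stage $r$ \emph{accurate} if it is within $\alpha/r^2$ of the mean. Estimates of seats count as stage $1$. Given the history before a stage, Hoeffding's inequality shows that each estimate of that stage is inaccurate with probability at most
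\begin{equation}\label{eq:hoeff}
2\exp(-2rn\alpha^2)\le2\beta^{2r}\le\beta^r .
\end{equation}
Call a phase \emph{clean} if all estimates of seats are accurate and, in every stage of every explorer:
\begin{itemize}
\item if $|Q_r|\le4N$, all estimates are accurate;
\item if $|Q_r|>4N$, the $N$ arms of $Q_r$ with the largest means have accurate estimates, and at most $|Q_r|/4$ estimates are inaccurate.
\end{itemize}
By a union bound and Markov's inequality, stage $r$ of one explorer fails with probability at most $\max\{4N,N+4\}\beta^r\le5N\beta^r$. So a phase is unclean with probability at most $N\beta+10N^2\beta\le11N^2\beta$. Let $\mathcal E$ be the event that every phase that reaches step 3 is clean. Then
\[
\Pr(\mathcal E^c)\le\frac{11\delta}{100}\sum_{j\in\mathbb Z}(1+|j|)^{-2}\le\frac\delta3 .
\]

We prove three statements about a clean phase that starts from a valid state.
\begin{itemize}
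\item[(i)] The next state is valid.
\item[(ii)] A bad arm with $\Delta_k>\gamma/2$ whose last estimate is accurate ceases to be active.
\item[(iii)] If $\Delta>4\gamma$, then $B'=\emptyset$.
\end{itemize}
These imply the lemma. We have $\Delta>4\gamma_p$ for $p=p^*+3$, so the algorithm stops in phase $p^*+4$ at the latest. When $B=\emptyset$, (V2) gives $S=G$.

\paragraph{The shortlists.} Consider a stage with $q=|Q_r|>4N$. Let $a$ be one of the $N$ best arms of $Q_r$, and suppose $\mu_a\ge\mu^*-4\alpha$. We claim that
\begin{equation}\label{eq:drop}
a\notin Q_{r+1}\quad\Longrightarrow\quad Q_{r+1}\text{ contains $N$ arms of mean at least }\mu_a-2\alpha/r^2 .
\end{equation}
The estimate of $a$ is at least $\mu^*-5\alpha\ge\theta-2\gamma$. So if $a$ is dropped, it is not in the top half. All $\lfloor q/2\rfloor$ arms of the top half then have estimates at least as large as that of $a$, and all are retained. At least $\lfloor q/2\rfloor-q/4>N-1$ of these estimates are accurate, which proves \eqref{eq:drop}.

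A good arm in $Q_r$ is among the $N$ best arms of $Q_r$. If it is dropped, \eqref{eq:drop} exhibits $N$ arms of almost the same mean or better. Any $N$ arms include one of mean at most $\mu^*$, so
\begin{equation}\label{eq:F1}
\mu_a\le\mu^*+2\alpha\quad\text{for all }a\in G\setminus U .
\end{equation}
Moreover,
\begin{equation}\label{eq:F2}
U\text{ contains $N$ arms of mean at least }\mu^*-4\alpha .
\end{equation}
This is clear if $G\subseteq U$. Otherwise some explorer drops a good arm at a stage $r$, and the $N$th largest mean in her $Q_{r+1}$ is at least $\mu^*-2\alpha/r^2$. By \eqref{eq:drop} and induction, each later stage $s$ leaves at least $N$ arms and lowers this bound by at most $2\alpha/s^2$. Since $2\sum_s s^{-2}<4$, her shortlist gives \eqref{eq:F2}.

\paragraph{The new threshold.} Let $\bar\mu_k$ be $\mu_k$ clipped to $[\theta-2\gamma,\theta+2\gamma]$. By (V1), this interval contains $[\mu^*-\gamma,\mu^*+\gamma]$. Hence $\bar\mu_k-v$ and $\mu_k-v$ have the same sign whenever $|v-\mu^*|<\gamma=32\alpha$. If the last estimate of $k$ is accurate, then
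\begin{equation}\label{eq:score}
|x_k-\bar\mu_k|\le2\alpha .
\end{equation}
This applies to every arm of $U\cup G$. By \eqref{eq:F2}, and because $S'$ contains an arm of mean at most $\mu^*$,
\begin{equation}\label{eq:theta}
\mu^*-6\alpha\le\theta'\le\mu^*+2\alpha .
\end{equation}

\paragraph{Proof of (i).} The next phase has accuracy $\gamma/2=16\alpha$, so \eqref{eq:theta} gives (V1).

A good arm has $x_k\ge\mu^*-2\alpha\ge\theta'-4\alpha$, and so stays active. A bad arm in $S'$ has $x_k\le\mu^*+2\alpha\le\theta'+8\alpha$, and so lies in $M'$. This gives (V2).

For $k\in M'$ we have $\mu^*-6\alpha\le x_k\le\mu^*+10\alpha$, and hence $|\mu_k-\mu^*|\le12\alpha$. A good arm in $U\setminus S'$ has $x_k\le\theta'$, and hence $\mu^*\le\mu_k\le\mu^*+4\alpha$. Good arms outside $U$ are covered by \eqref{eq:F1}. This gives (V3).

\paragraph{Proof of (ii).} By \eqref{eq:score} and \eqref{eq:theta}, such an arm has $x_k<\mu^*-14\alpha<\theta'-4\alpha$.

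\paragraph{Proof of (iii).} By (V2) and (V3), no seat is bad. So $S=G$, and every arm of $B$ has mean below $\mu^*-4\gamma\le\theta-3\gamma$. Any estimate of such an arm that reaches $\theta-2\gamma$ is inaccurate. In a nonfinal stage there are at most $|Q_r|/4$ such estimates, so all of their arms are in the top half and pass to the next stage. In the final stage there are none. Thus every arm of $B$ has a last estimate below $\theta-2\gamma$. Its score is $\theta-2\gamma\le\mu^*-\gamma<\theta'-4\alpha$. Only the $N$ arms of $S$ remain active, so $B'=\emptyset$. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

Consider step 3 in a valid state. It lasts $O(nb/h)$ rounds. Call a bad arm \emph{far} if $\Delta_k>4\gamma$. The seat of an explorer lies in $M$. So when she pulls an arm $k$ of her share, she adds at most $\gamma+\mu^*-\mu_k$ to the seated regret $\rho\le2\gamma h$. This addition is at most $5\gamma$ unless $k$ is far. If $\tau_k$ is the number of pulls of $k$ in the step, the regret of the step is at most
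\[
O(\gamma nb)+\sum_{k\in B\text{ far}}\Delta_k\tau_k .
\]
By (V2), exactly $b$ active arms are bad. We therefore charge $O(\gamma_pn_p)=O(2^pL_p)$ to each active bad arm, plus $\Delta_k\tau_k$ if it is far. We will use
\begin{equation}\label{eq:L}
|L_{p+1}-L_p|\le\ln4\le L_p .
\end{equation}

\paragraph{Phases $p\le p_k$.} Here $\Delta_k\le\gamma_p$, so $k$ is not far. By \eqref{eq:L}, its total charge in these phases is at most a constant times
\[
\sum_{p\le p_k}2^p\big(L_{p_k}+(p_k-p)\ln4\big)=O(2^{p_k}L_{p_k}).
\]
Summing over the bad arms gives $O(\Lambda)$.

\paragraph{Phases $p=p_k+j$ with $j\ge1$.} Let $E_{k,p}$ be the event that phases $0,\dots,p-1$ were completed and clean, and that $k$ is active at the start of phase $p$. For $i\ge p_k$ we have $\Delta_k>\gamma_i/2$. By statement (ii) above, $k$ survives such a clean phase only if one of its estimates is inaccurate. By \eqref{eq:hoeff}, this has conditional probability at most $\sum_r\beta_i^r\le\delta/50$. Therefore
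\[
\Pr(E_{k,p})\le(\delta/50)^j .
\]

Condition on a history in $E_{k,p}$, up to the start of phase $p$. The state is valid. If $k$ is far, an accurate estimate of it is below $\theta-2\gamma$. So $k$ reaches stage $r$ with probability at most $2^{1-r}$, and $\tau_k$ has conditional mean at most $An_p$. Since $\gamma_p<\Delta_k\le2^{-p_k}$, the conditional expected charge to $k$, far or not, is
\[
O(\Delta_kn_p)=O(2^{-p_k}4^pL_p)=O(8^j\,2^{p_k}L_{p_k}),
\]
where the last step uses \eqref{eq:L}.

Let $Z$ be the sum, over bad arms $k$ and phases $p>p_k$, of these charges multiplied by the indicators of $E_{k,p}$. Then
\[
\mathbb EZ=O\Big(\Lambda\sum_{j\ge1}(8\delta/50)^j\Big)=O(\delta\Lambda).
\]
By Markov's inequality, $Z=O(\Lambda)$ with probability at least $1-\delta/3$. On $\mathcal E$, the variable $Z$ includes every charge with $p>p_k$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

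The conclusions of Lemmas~\ref{lem:init}--\ref{lem:sample} hold together with probability at least $1-\delta$. They give
\[
R_\infty=O\big(N\ln(K/\delta)+(p^*+5)K\ln2N+\Lambda\big).
\]
We have $N\ln K\le N\ln N+K$. The inequality $\log_2x\le x$, applied to $x=2^{p^*}/K$, gives
\begin{equation}\label{eq:cap}
Kp^*\le K\min\{p^*,\log_2K\}+2^{p^*}.
\end{equation}
Since $2^{p^*}\ln2N\le\Lambda$, it follows that $R_\infty=O(\Lambda+\Gamma)$.

In case (a), $p_k\le p_0$ for every bad arm. By \eqref{eq:L},
\[
2^{p_k}L_{p_k}\le2^{p_0}L_{p_0}=O(\ln(N/\delta)/\epsilon).
\]
This proves the first bound, and the second follows from $\Gamma\le3K\ln(N/\delta)/\epsilon$.

In case (b), $2^{p_k}\le1/\Delta_k$ and $L_{p_k}=\ln(100N^2/\delta)+2\ln(1+p_k)$. The latter is $O(\ln(N/\delta)+\ln\ln(3/\Delta_k))$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $L=\ln(2NT)$. If $T<L$, then $T\le2\ln2N$, and the bound $R_T\le NT$ suffices. Otherwise let $P=\lfloor\log_2\sqrt{T/L}\rfloor\ge0$. Since $n_P\ge4^{P+1}L>T$, no phase after phase $P$ begins within $T$ rounds. Also, $L_p=\Theta(L)$ for $p\le P$.

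Restrict the sums in the proof of Lemma~\ref{lem:sample} to $p\le P$. This replaces $p_k$ by $\min\{p_k,P\}$ in $\Lambda$, and the resulting quantity is $O(\sum_{k\notin G}\min\{L/\Delta_k,\sqrt{TL}\})$. On $\mathcal E$, at most $\min\{p^*,P\}+5$ phases begin, and \eqref{eq:cap} also holds with $\min\{p^*,P\}$ in place of $p^*$. So the regret after the initialization obeys the claimed bound with probability at least $1-\delta$. The complementary event contributes at most $\delta NT\le1$ to the expectation. By Lemma~\ref{lem:init}, the initialization contributes $O(N\ln K)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Both parts use the following change of measure. Let $P$ and $Q$ be the laws of the game under two Bernoulli instances that differ only in one arm, whose mean is $x$ under $P$ and $y\in(0,1)$ under $Q$. Let $F$ be a set of histories on which this arm's reward is observed at most $u$ times in total. Then
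\begin{equation}\label{eq:cm}
Q(F)\ge P(F)^2\exp\Big(-\frac{u(x-y)^2}{y(1-y)}\Big).
\end{equation}
To see this, draw in advance the sequence of rewards to be observed from each arm. Membership in $F$ is determined by the first $\lfloor u\rfloor$ rewards of the changed arm, the other sequences, and the algorithm's randomness. The likelihood ratio of one changed reward has second moment $1+(x-y)^2/(y(1-y))$ under $Q$. The Cauchy--Schwarz inequality now gives \eqref{eq:cm}.

We also use that each observation of a bad arm $k$ contributes at least $\Delta_k$ to the regret. This holds because $|G\setminus O_t|\ge|O_t\setminus G|$.

\paragraph{Part (a).} Call the means $1/2+\epsilon$, $1/2$ and $1/2-\epsilon$ high, medium and low. Let $a$ range over all instances with $N-1$ high arms, one medium arm and $K-N$ low arms. For a low arm $k$ of $a$, let $a^k$ be the instance obtained by making $k$ high. All these instances have gap $\epsilon$. Put
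\[
u=\frac{\ln(N/(8\delta))}{22\epsilon^2},\qquad r=\frac{(K-N)\epsilon u}{4},
\]
so that $r$ is the threshold in the statement. Let $E_a$ be the set of histories whose total regret, computed with the means of $a$, is at most $r$. Suppose, for a contradiction, that $P_a(E_a)\ge1/2$ for every $a$.

On $E_a$, the set $O_t$ eventually equals the optimal set of $a$, since every other round costs at least $\epsilon$. That set contains the medium arm, so these histories have infinite regret under $a^k$. An instance $a'$ with $N$ high arms, one medium arm and the rest low equals $a^k$ for exactly $N$ pairs $(a,k)$. The corresponding instances $a$ have different optimal sets, so their events $E_a$ are disjoint. By assumption, their probabilities under $a'$ sum to at most $\delta$. Averaging over all pairs gives
\begin{equation}\label{eq:avg}
\operatorname*{avg}_{(a,k)}P_{a^k}(E_a)\le\frac\delta N .
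\end{equation}

Let $F_{a,k}$ be the part of $E_a$ on which arm $k$ is observed at most $u$ times. On $E_a$, the low arms are observed at most $r/\epsilon=(K-N)u/4$ times in total. So at most a quarter of them are observed more than $u$ times, and the average of $P_a(F_{a,k})$ is at least $3/8$. Since $4\epsilon^2/(1/4-\epsilon^2)\le22\epsilon^2$, inequality \eqref{eq:cm} and Jensen's inequality give
\[
\operatorname*{avg}_{(a,k)}P_{a^k}(E_a)\ge\Big(\frac38\Big)^2e^{-22\epsilon^2u}=\frac{9\delta}{8N}.
\]
This contradicts \eqref{eq:avg}.

\paragraph{Part (b).} Let $P_x$ be the law for the instance in the statement, with the mean $1/2-\Delta$ replaced by $1/2+x$. Let $\nu$ be the total number of observations of this arm. Suppose the conclusion fails for all sufficiently small $\Delta$, and put
\[
l=\frac1{44\Delta^2},\qquad u=\frac{\ln\ln(1/\Delta)}{8\Delta^2}.
\]
Under $P_{-\Delta}$ we have $R_\infty\ge\Delta\nu$, so $P_{-\Delta}(\nu\le u)\ge1/2$.

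Under $P_\Delta$, finite regret forces $\nu=\infty$, so $P_\Delta(\nu\le l)\le\delta$. By \eqref{eq:cm},
\[
P_{-\Delta}(\nu\le l)\le(\delta e^{1/2})^{1/2}\le1/3 .
\]
Hence $P_{-\Delta}(l<\nu\le u)\ge1/6$. A second application of \eqref{eq:cm} gives
\[
P_0(l<\nu\le u)\ge\frac1{36}e^{-4\Delta^2u}=\frac1{36\sqrt{\ln(1/\Delta)}} .
\]
Take $\Delta=e^{-j^2}$ for all large integers $j$. The intervals $(l,u]$ are then disjoint, and their probabilities under the single law $P_0$ are at least $1/(36j)$. These sum to infinity, which is a contradiction. \qed

\end{document}
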